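\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{lem}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sequential convergence of AdaGrad for convex optimization\\ without global smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterates of AdaGrad-Norm converge on every convex function on $\RR^n$ which has a local quadratic upper bound at one minimizer. This proves the scalar case of a conjecture of Traor\'e and Pauwels. For coordinatewise and full-matrix AdaGrad we obtain convergence under qualitative smoothness assumptions, provided that the step size is below $1/(32n\kappa)$, where $\kappa$ is the asymptotic ratio of gradient norm to objective value. In particular, every step size works on every convex polynomial with a minimizer. For the coordinatewise method the threshold is optimal up to a power of $\log n$. The full-matrix method also needs a restriction, which answers a question of Besan\c{c}on and Le.
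\end{abstract}

\section{Introduction}
Let $F\colon\RR^n\to\RR$ be a convex function which attains its minimum $F^*$. We ask when the iterates of AdaGrad converge to a minimizer if $F$ does not have a globally Lipschitz gradient.

\paragraph{Sequential convergence}
Traor\'e and Pauwels \cite{TP} proved that the scalar and coordinatewise versions of AdaGrad produce convergent sequences when $\nabla F$ is globally Lipschitz. They conjectured that a locally Lipschitz gradient is enough, and showed by an example that $F$ must then be defined on the whole space.

The closest work to ours is that of Besan\c{c}on and Le \cite{BL}, which also covers the full-matrix version. For locally Lipschitz gradients they show that convergence, boundedness of the iterates and square summability of the gradients are equivalent. They verify these properties within the class of $(L_0,L_1)$-smooth functions \cite{Zhang}, whose curvature is bounded by an affine function of the gradient norm. In this class the scalar version converges for every step size $\eta$. The coordinatewise and full-matrix versions converge if, respectively,
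\begin{equation}\label{eq:BL}
\eta\le \frac{1}{4nL_1\sqrt{\log K}}\qquad\text{and}\qquad \eta\le \frac{1}{4\sqrt n\,L_1\sqrt{\log K}},
\end{equation}
where in each case $K>45$ depends on the data and grows without bound with $F(x_0)$. The restriction disappears on a subclass which contains univariate polynomials. They also construct a divergent coordinatewise sequence, so the conjecture is false for that version. Whether the full-matrix version can diverge is left open in \cite[Table 2]{BL}.

\paragraph{Adaptive gradient methods}
AdaGrad comes from online learning \cite{Duchi,MS}. Its ability to adjust to an unknown global smoothness constant is studied in \cite{Levy,Ward,LNEN}, and square summability of the gradients for all three versions is proved under that assumption in \cite{Anto}. Kovalev \cite{Kovalev} studies the complexity of adaptive methods when the subgradient norm is bounded by an affine function of the optimality gap. We will see that the slope of this affine function governs the stability of AdaGrad.

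\paragraph{Fej\'er monotonicity and last iterates}
The proof in \cite{TP} has two parts. The descent lemma makes the gradients square summable, and variable metric quasi-Fej\'er monotonicity \cite{CV} then gives convergence. We keep the second part and replace the first. For this we compare the iterates with a moving average of themselves. This device is due to Zamani and Glineur \cite{ZG}, and we use it in a form close to that of Liu and Zhou \cite{LZ}; see \cite{Preo} for last-iterate bounds for the scalar version of AdaGrad. The new point is to let the averaging weights follow the changes of the metric. The increase of $F$ is then controlled by the cubes of the step lengths, with no smoothness constant and no diameter.

\paragraph{Main result}
Theorem \ref{thm:main} proves the conjecture of \cite{TP} for the scalar version, under a weaker assumption which concerns a single minimizer. For the other two versions it gives a step size threshold which depends neither on the curvature of $F$ nor on the initialization. For $(L_0,L_1)$-smooth functions it also replaces both conditions in \eqref{eq:BL} by $\eta\le1/(3\sqrt nL_1)$. It thus contains the main theorem of \cite{TP} and the sufficient conditions in \cite[Theorems 7, 8, 15]{BL}. Theorem \ref{thm:sharp} shows that, for the coordinatewise version, our two thresholds are optimal up to a power of $\log n$ and up to a constant respectively. It also settles the full-matrix question of \cite{BL}.

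\section{Technical preliminary}
\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\preceq$ for the semidefinite order and $\|x\|_B^2=\ip{x}{Bx}$ for $B\succeq0$. Real functions act on symmetric matrices through their eigenvalues. Recall that the matrix square root preserves $\preceq$.

\subsection{Problem setting and assumptions}
Throughout, $F\colon\RR^n\to\RR$ is convex and its set of minimizers $X^*$ is nonempty. Differentiability is assumed only where stated.

We say that $F$ is \emph{smooth at a minimizer} if there is $x^*\in X^*$ with
\begin{equation}\label{eq:point}
F(x^*+v)-F^*=O(\|v\|^2)\qquad\text{as }v\to0.
\end{equation}
This holds whenever $\nabla F$ is locally Lipschitz. We also define
\[
\kappa(F)=\inf\big\{\kappa\ge0:\ \exists A\ \ \forall x\ \ \forall g\in\partial F(x),\quad \|g\|\le A+\kappa(F(x)-F^*)\big\}\in[0,\infty].
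\]
The generalized Lipschitz functions of \cite{Kovalev} are those with $\kappa(F)<\infty$. Lipschitz functions have $\kappa(F)=0$. So do functions with an $L$-Lipschitz gradient, since they satisfy $\|\nabla F\|^2\le2L(F-F^*)$.

Finally, a differentiable $F$ is \emph{$(L_0,L_1)$-smooth}, with $L_0,L_1>0$, if
\[
\|\nabla F(y)-\nabla F(x)\|\le(L_0+L_1\|\nabla F(x)\|)\,\frac{e^{L_1\|y-x\|}-1}{L_1}\qquad\text{for all }x,y.
\]
For $C^2$ functions this is equivalent to $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$, see \cite{Vankov}. Integrating and using $e^t-t-1\le t^2$ on $[0,1]$ gives
\begin{equation}\label{eq:gendesc}
F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+(L_0+L_1\|\nabla F(x)\|)\|y-x\|^2\quad\text{if }L_1\|y-x\|\le1.
\end{equation}
A step of length $1/(2L_1)$ along $-\nabla F(x)$ then yields
\begin{equation}\label{eq:gengrad}
\|\nabla F(x)\|\le L_0/L_1+4L_1(F(x)-F^*).
\end{equation}
Hence $\nabla F$ is bounded, and therefore Lipschitz, on each sublevel set.

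\subsection{The three versions of AdaGrad}
\begin{algo}\label{algo}
Fix $x_0\in\RR^n$ and $\eta,\delta>0$, and let $S_{-1}=\delta I$. For $k\in\NN$, choose any $g_k\in\partial F(x_k)$ and set
\[
S_k=S_{k-1}+\begin{cases}\|g_k\|^2I&\text{(AdaGrad-Norm)},\\ \diag(g_{k,1}^2,\dots,g_{k,n}^2)&\text{(coordinatewise AdaGrad)},\\ g_kg_k^\top&\text{(full-matrix AdaGrad)},\end{cases}
\]
\[
B_k=S_k^{1/2},\qquad p_k=B_k^{-1}g_k,\qquad x_{k+1}=x_k-\eta p_k.
\]
\end{algo}
The algorithms of \cite{TP} are the first two, with $\eta=1$. Put $\Gamma_k=\sum_{j\le k}\|g_j\|^2$. In all three cases $\sqrt\delta I\preceq B_{k-1}\preceq B_k\preceq\sqrt{\delta+\Gamma_k}\,I$, and for every $z\in\RR^n$,
\begin{equation}\label{eq:id}
\|x_{k+1}-z\|_{B_k}^2=\|x_k-z\|_{B_k}^2-2\eta\ip{g_k}{x_k-z}+\eta^2\ip{g_k}{p_k}.
\end{equation}
The second part of the next lemma is the usual trace estimate for AdaGrad \cite{Duchi}, written for a general function $\phi$.

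\begin{lem}\label{lem:metric}
\begin{enumerate}[(i)]
\item We have $\|p_k\|\le\sqrt n$, and $\|p_k\|\le1$ in the scalar and full-matrix cases. With $\epsilon_k=\min(1,\|p_k\|^2)$, we have $B_{k-1}\succeq(1-\epsilon_k)B_k$.
\item If $\phi\colon[\delta,\infty)\to[0,\infty)$ is continuous and nonincreasing, then
\[
\sum_{k=0}^N\ip{g_k}{\phi(S_k)g_k}\le n\int_\delta^{\delta+\Gamma_N}\phi(s)\,ds.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) The matrix $B_k^{-1}(S_k-S_{k-1})B_k^{-1}\preceq I$ equals $\|p_k\|^2I$, $\diag(p_{k,i}^2)$ or $p_kp_k^\top$. This gives the bounds on $\|p_k\|$ and $S_{k-1}\succeq(1-\epsilon_k)S_k$. Take square roots and use $\sqrt{1-\epsilon_k}\ge1-\epsilon_k$.

(ii) The function $\psi(s)=\int_\delta^s\phi$ is concave. If $\zeta$ is a unit eigenvector of $S_k$ with eigenvalue $s$, Jensen's inequality and concavity give
\[
\ip{\zeta}{\psi(S_{k-1})\zeta}\le\psi(\ip{\zeta}{S_{k-1}\zeta})\le\psi(s)-\phi(s)\ip{\zeta}{(S_k-S_{k-1})\zeta}.
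\]
Summing over an orthonormal eigenbasis, we get
\[
\tr\psi(S_k)-\tr\psi(S_{k-1})\ge\tr\big(\phi(S_k)(S_k-S_{k-1})\big)\ge\ip{g_k}{\phi(S_k)g_k}.
\]
It remains to sum over $k$.
\end{proof}

\section{Results}
\begin{thm}\label{thm:main}
Let $F\colon\RR^n\to\RR$ be convex and attain its minimum. Run Algorithm \ref{algo} from any $x_0$, with any $\delta>0$, in one of the following situations.
\begin{enumerate}[(a)]
\item The method is AdaGrad-Norm, $\eta>0$ is arbitrary, and $F$ is smooth at a minimizer.
\item The method is coordinatewise or full-matrix AdaGrad, $32\,n\,\eta\,\kappa(F)<1$, and either
\begin{enumerate}
\item[(b1)] $F$ is smooth at a minimizer and $X^*$ is bounded, or
\item[(b2)] $F$ is differentiable and $\nabla F$ is Lipschitz on each sublevel set.
\end{enumerate}
\item The method is coordinatewise or full-matrix AdaGrad, $F$ is $(L_0,L_1)$-smooth, and $3\sqrt n\,\eta L_1\le1$.
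\end{enumerate}
Then $(x_k)_{k\in\NN}$ converges to a minimizer of $F$, and both $\sum_k\|g_k\|^2$ and $\sum_k(F(x_k)-F^*)$ are finite.
\end{thm}

In (b2) the Lipschitz constant may grow arbitrarily fast with the level. A function with a globally Lipschitz gradient satisfies the assumptions of (a) and (b2) for every $\eta$, because $\kappa(F)=0$. The same is true of convex polynomials.

\begin{cor}\label{cor:poly}
Let $F$ be a convex polynomial on $\RR^n$ which attains its minimum. All three versions of AdaGrad converge to a minimizer, for all $x_0$ and all $\eta,\delta>0$.
\end{cor}

The step size conditions cannot be removed.

\begin{thm}\label{thm:sharp}
There is an absolute constant $C$ with the following property. Let $n\ge3$ and $\eta,\delta>0$. In each case below there are a convex, $C^\infty$, $(L_0,L_1)$-smooth function $F\colon\RR^n\to\RR$ attaining its minimum, and a point $x_0$, such that $F(x_k)\to\infty$.
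\begin{enumerate}[(i)]
\item The method is coordinatewise AdaGrad, $F$ is coercive, and $n\,\eta\,\kappa(F)\le C\log^3n$.
\item The method is coordinatewise AdaGrad and $\sqrt n\,\eta L_1\le C$.
\item The method is full-matrix AdaGrad.
\end{enumerate}
\end{thm}

The function in (i) satisfies both (b1) and (b2). We prove Theorem \ref{thm:main} and its corollary in this section, and Theorem \ref{thm:sharp} in Section \ref{sec:disc}.

\subsection{Reduction by quasi-Fej\'er monotonicity}
The following argument is that of \cite{TP}, extended to full matrices in \cite{BL}. We include it because we allow subgradients.

\begin{lem}\label{lem:fejer}
If $(\Gamma_k)$ is bounded, then $\sum_k(F(x_k)-F^*)<\infty$ and $(x_k)$ converges to a minimizer.
\end{lem}
\begin{proof}
The numbers $\alpha_k=\tr(B_{k+1}-B_k)/\sqrt\delta\ge0$ are summable, and $B_{k+1}\preceq(1+\alpha_k)B_k$. For $z\in X^*$ let $D_k=\|x_k-z\|^2_{B_k}$. By \eqref{eq:id} and convexity,
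\[
\frac{D_{k+1}}{1+\alpha_k}\le D_k-2\eta(F(x_k)-F^*)+\frac{\eta^2}{\sqrt\delta}\|g_k\|^2.
\]
Divide by $\pi_k=\prod_{j<k}(1+\alpha_j)$, which increases to a finite limit. The nonnegative sequence $D_k/\pi_k$ decreases up to summable errors. Hence $D_k$ converges and $\sum_k(F(x_k)-F^*)<\infty$. In particular $(x_k)$ is bounded and has a cluster point in $X^*$. When $z$ is this point, the limit of $D_k$ is zero.
\end{proof}

\subsection{Convergence of AdaGrad-Norm}
We start with a local form of the cocoercivity inequality.

\begin{lem}\label{lem:coco}
Under \eqref{eq:point} there is $L>0$ such that, for all $x\in\RR^n$, $g\in\partial F(x)$ and $\|v\|\le\eta$,
\[
\ip{g}{x-x^*}\ge\ip gv-\tfrac L2\|v\|^2.
\]
\end{lem}
\begin{proof}
Since $F$ is bounded on bounded sets, \eqref{eq:point} provides $L$ such that $F(x^*+v)-F^*\le\frac L2\|v\|^2$ for all $\|v\|\le\eta$. Combine this with $F(x^*+v)\ge F(x)+\ip g{x^*+v-x}$ and $F(x)\ge F^*$.
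\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $b_k=\sqrt{\delta+\Gamma_k}$, so that $g_k=b_kp_k$ and $\|p_k\|<1$. Lemma \ref{lem:coco} applies with $v=\eta p_k$, wherever $x_k$ lies. With \eqref{eq:id} it gives
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\eta^2\Big(1-\frac{L\eta}{b_k}\Big)\|p_k\|^2.
\]
Suppose that $b_k\to\infty$. Then this inequality shows that $\sum_k\|p_k\|^2<\infty$. Consequently $\delta/b_k^2=\prod_{j\le k}(1-\|p_j\|^2)$ has a positive limit, a contradiction. So $(\Gamma_k)$ is bounded and Lemma \ref{lem:fejer} applies.
\end{proof}

\subsection{Convergence of coordinatewise and full-matrix AdaGrad}
The metric now changes shape, and the distance to a minimizer need not eventually decrease by the argument above. We bound the objective values instead. Set
\[
\chi_k=\min(\|p_k\|^2,\|p_k\|^3).
\]

\begin{lem}\label{lem:climb}
Let $0\le m<N$ and suppose that $\|g_k\|\le G$ for $m\le k\le N$. Then
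\[
F(x_N)-F(x_m)\le\frac{\eta G}2\Big(5+9\sum_{k=m}^{N-1}\chi_k\Big).
\]
\end{lem}
\begin{proof}
For $m\le k<N$, the subgradient inequality at $x_{k+1}$ gives $F(x_{k+1})\le F(x_k)+\eta G\|p_k\|$. Together with \eqref{eq:id} and convexity, this yields for every $z$
\begin{equation}\label{eq:onestep}
F(x_{k+1})-F(z)\le\frac{\|x_k-z\|_{B_k}^2-\|x_{k+1}-z\|_{B_k}^2}{2\eta}+\frac32\eta G\|p_k\|.
\end{equation}
We define weights backwards. Let $\theta_{N-1}=1$. For $k=N-2,\dots,m$, use the intermediate value theorem to choose $\theta_k\in(0,1]$ with
\begin{equation}\label{eq:weights}
\theta_{k+1}(1-\theta_k^2)=\theta_k(1-\epsilon_{k+1}).
\end{equation}
Let $z_m=x_m$ and $z_{k+1}=(1-\theta_k^2)z_k+\theta_k^2x_{k+1}$, so that $z_N=x_N$. Put $E_k=\theta_k^2\|x_k-z_k\|_{B_k}^2$ for $m\le k<N$, and $E_N=0$. For $k\le N-2$, the identity $x_{k+1}-z_{k+1}=(1-\theta_k^2)(x_{k+1}-z_k)$, relation \eqref{eq:weights} and Lemma \ref{lem:metric}(i) give
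\[
E_{k+1}=\theta_k^2(1-\epsilon_{k+1})^2\|x_{k+1}-z_k\|_{B_{k+1}}^2\le\theta_k^2\|x_{k+1}-z_k\|_{B_k}^2.
\]
This upper bound on $E_{k+1}$ is trivial for $k=N-1$. By convexity and \eqref{eq:onestep} with $z=z_k$,
\[
F(z_{k+1})-F(z_k)\le\theta_k^2\big(F(x_{k+1})-F(z_k)\big)\le\frac{E_k-E_{k+1}}{2\eta}+\frac32\eta G\,\theta_k^2\|p_k\|.
\]
As $E_m=E_N=0$, summation gives
\begin{equation}\label{eq:weighted}
F(x_N)-F(x_m)\le\frac32\eta G\sum_{k=m}^{N-1}\theta_k^2\|p_k\|.
\end{equation}

It remains to estimate the weights. From \eqref{eq:weights} we have $\theta_{k+1}\ge\theta_k(1-\epsilon_{k+1})$, and then
\[
\theta_{k+1}-\theta_k=\theta_{k+1}\theta_k^2-\theta_k\epsilon_{k+1}\ge\theta_k^3-2\theta_k\epsilon_{k+1}\ge\tfrac23\theta_k^3-2\chi_{k+1}.
\]
The last step uses Young's inequality $2\theta\epsilon\le\frac13\theta^3+\frac23(2\epsilon)^{3/2}$ and $\epsilon_{k+1}^{3/2}\le\chi_{k+1}$. Summing over $m\le k\le N-2$ and adding the term $k=N-1$, we obtain
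\[
\frac23\sum_{k=m}^{N-1}\theta_k^3\le\frac53+2\sum_{k=m}^{N-1}\chi_k.
\]
Finally $\theta_k^2\|p_k\|\le\frac23\theta_k^3+\chi_k$. This follows from Young's inequality if $\|p_k\|\le1$, and from $\theta_k\le1$ otherwise. The sum in \eqref{eq:weighted} is therefore at most $\frac53+3\sum_{k=m}^{N-1}\chi_k$.
\end{proof}

For bounded gradients the series $\sum\|p_k\|^2$ may diverge. The next lemma shows that $\sum\chi_k$ cannot, and that it depends only logarithmically on the gradient bound.

\begin{lem}\label{lem:cubes}
For $G\ge\sqrt\delta$, let $\phi_G(s)=\min(s^{-1},Gs^{-3/2})$ and $q_k(G)=\ip{g_k}{\phi_G(S_k)g_k}$. Then
\[
\sum_{k=0}^\infty q_k(G)\le n\big(2+\log(G^2/\delta)\big).
\]
Moreover, $\chi_k\le\frac32q_k(G)$ whenever $\|g_k\|\le G$.
\end{lem}
\begin{proof}
The first claim is Lemma \ref{lem:metric}(ii). For the second, let $s_i$ be the eigenvalues of $S_k$ and $c_i$ the coordinates of $g_k$ in an orthonormal eigenbasis. Split $\|p_k\|^2=\sum_ic_i^2/s_i$ as $u+u'$, where $u$ collects the terms with $s_i\le G^2$. H\"older's inequality gives $(u')^{3/2}\le\|g_k\|\sum_{s_i>G^2}c_i^2s_i^{-3/2}$. Since $t\mapsto\min(t,t^{3/2})$ is $\frac32$-Lipschitz on $[0,\infty)$, we get $\chi_k\le\frac32u+(u')^{3/2}\le\frac32q_k(G)$.
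\end{proof}

\begin{lem}\label{lem:values}
The sequence $(F(x_k))$ is bounded if $32n\eta\kappa(F)<1$, with no smoothness assumption. It is also bounded in case (c) of Theorem \ref{thm:main}.
\end{lem}
\begin{proof}
Write $f_k=F(x_k)-F^*+A$, with $A>0$ to be chosen.

For the first claim, take $\kappa>\kappa(F)$ with $32n\eta\kappa<1$. Take $A$ so large that $\kappa f_k\ge\max(\|g_k\|,\sqrt\delta)$ for all $k$. Then $f_{k+1}-f_k\le\eta\sqrt n\|g_{k+1}\|\le f_{k+1}/4$, so $f_{k+1}\le\frac43f_k$.

Suppose that $(f_k)$ is unbounded. Let $k_0=0$, and let $k_{j+1}$ be the first $k>k_j$ with $f_k\ge2f_{k_j}$. The numbers $M_j=f_{k_j}$ satisfy
\[
M_j=\max_{k\le k_j}f_k,\qquad 2M_j\le M_{j+1}\le\tfrac83M_j\le eM_j.
\]
Apply Lemma \ref{lem:climb} between $k_j$ and $k_{j+1}$, with $G=\kappa M_{j+1}$. Its left-hand side is at least $M_{j+1}/2$, so
\[
\frac1{\eta\kappa}-5\le9\sum_{k_j\le k<k_{j+1}}\chi_k.
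\]
Sum over $0\le j<J$ and use Lemma \ref{lem:cubes} with $G=\kappa M_0e^J$. As $J\to\infty$, we find
\[
\Big(\frac1{\eta\kappa}-5\Big)J\le27nJ+O(1).
\]
This contradicts $1/(\eta\kappa)>32n\ge27n+5$.

In case (c), \eqref{eq:gengrad} lets us choose $A$ with $L_0+L_1\|g_k\|\le4L_1^2f_k$ for all $k$, and $4\eta L_1^2A\ge\sqrt\delta$. Since $L_1\|x_{k+1}-x_k\|\le1/3$, inequality \eqref{eq:gendesc} gives
\[
f_{k+1}\le f_k-\eta\ip{g_k}{S_k^{-1/2}g_k}+4\eta^2L_1^2f_k\ip{g_k}{S_k^{-1}g_k}.
\]
Fix $N$, and let $M=\max_{k\le N}f_k$ and $G=4\eta L_1^2M$. For $k\le N$, each eigenvalue of $S_k$ larger than $G^2$ contributes a nonpositive amount to the sum of the last two terms. Hence $f_{k+1}\le f_k(1+4\eta^2L_1^2q_k(G))$, and Lemma \ref{lem:cubes} yields
\[
\log M\le 8n\eta^2L_1^2\log M+C,
\]
with $C$ independent of $N$. Since $8n\eta^2L_1^2\le8/9$, this bounds $M$.
\end{proof}

From here, standard arguments \cite{Levy,Ward,BL} give summability of the gradients.

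\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
By Lemma \ref{lem:values} the iterates stay in one sublevel set. By Lemma \ref{lem:fejer} it suffices to bound $\Gamma_N$.

In case (b1) the sublevel sets are bounded, because $X^*$ is. Hence $R=\sup_k\|x_k-x^*\|$ and $\sup_k\|g_k\|$ are finite. For a fixed small $t>0$, Lemma \ref{lem:coco} with $v=tg_k$ gives $\ip{g_k}{x_k-x^*}\ge\frac t2\|g_k\|^2$ for all $k$. Sum \eqref{eq:id} with $z=x^*$. Use $\|x_k-x^*\|^2_{B_k-B_{k-1}}\le R^2\tr(B_k-B_{k-1})$ and Lemma \ref{lem:metric}(ii) with $\phi(s)=s^{-1/2}$. The result is
\[
\eta t\,\Gamma_N\le R^2\tr B_N+\eta^2\sum_{k=0}^N\ip{g_k}{p_k}\le n(R^2+2\eta^2)\sqrt{\delta+\Gamma_N},
\]
so $\Gamma_N$ is bounded.

In cases (b2) and (c), $\nabla F$ has some Lipschitz constant $L$ on the convex sublevel set containing the iterates. The descent lemma on this set gives
\[
F(x_{k+1})\le F(x_k)-\eta\ip{g_k}{B_k^{-1}g_k}+\frac{L\eta^2}2\ip{g_k}{S_k^{-1}g_k}.
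\]
Summing, and using Lemma \ref{lem:metric}(ii) with $\phi(s)=1/s$, we get
\[
\frac{\eta\,\Gamma_N}{\sqrt{\delta+\Gamma_N}}\le F(x_0)-F^*+\frac{nL\eta^2}2\log\Big(1+\frac{\Gamma_N}\delta\Big).
\]
Again $\Gamma_N$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
A polynomial which is constant on a segment is constant on its line. So $X^*=x^*+V$ for a linear subspace $V$. By convexity, $F$ is invariant under translations by $V$. Its restriction to $x^*+V^\perp$ has a unique minimizer, hence compact sublevel sets. Thus $\nabla F$ and $\nabla^2F$ are bounded on each sublevel set, and (b2) holds.

It remains to prove $\kappa(F)=0$. Let $q$ be the degree of $F$ and let $t=F(x)-F^*>0$. The set $\{F\le F^*+t\}$ contains a closed ball centered at $x^*$, whose radius $r(t)$ can be chosen to tend to infinity with $t$. For $y$ in this ball, the polynomial $s\mapsto F(x+s(y-x))-F^*$ maps $[0,1]$ into $[0,t]$. Markov's inequality for polynomials gives $|\ip{\nabla F(x)}{y-x}|\le q^2t$. Applying this at the two ends of the diameter parallel to $\nabla F(x)$, we get $\|\nabla F(x)\|\le q^2t/r(t)=o(t)$, as required.
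\end{proof}

\section{Discussion and future work}\label{sec:disc}
With a scalar step size, convergence requires regularity at one minimizer and no restriction on growth. With a matrix step size the behavior of $F$ at infinity matters, as the examples below show. They require $n\ge3$, and we do not decide whether a step size restriction is needed in the plane. Nor do we determine the optimal dependence on $n$ for the full-matrix version, or remove the logarithmic gap for the coordinatewise version. Noise and constraints are not treated here; see \cite{Diff} for a modification of AdaGrad designed for composite problems.

In the proof of Theorem \ref{thm:sharp} we take $\eta=\delta=1$. The general case follows on replacing $F$ by $\eta\sqrt\delta\,F(\cdot/\eta)$. This multiplies the iterates by $\eta$, and divides $\kappa(F)$ and $L_1$ by $\eta$.

\subsection{On the sharpness of the coordinatewise thresholds}
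In our examples all coordinates perform the same periodic motion, with different delays. A \emph{profile} consists of $\lambda>1$ and $n$-periodic sequences $\beta,\gamma,d\colon\ZZ\to\RR$ such that
\begin{equation}\label{eq:profile}
\beta(t)>0,\qquad\beta(t)^2=\lambda^{-2}\beta(t-1)^2+\gamma(t)^2,\qquad\gamma(t)=-\beta(t)d(t).
\end{equation}
They describe the rescaled metric, the rescaled gradient and the step. Note that $|d|<1$. Sums and products over $t$ without limits, and the norm $\|\gamma\|$, are taken over one period. Put
\[
U(T)=\sum_t\gamma(t)\sum_{s=1}^Td(t-s),\qquad\text{so that}\quad U(n)=\Big(\sum_t\gamma(t)\Big)\Big(\sum_td(t)\Big).
\]

\begin{lem}\label{lem:interp}
Suppose that a profile satisfies
\begin{equation}\label{eq:adm}
\sum_t\gamma(t)>0,\qquad\sum_td(t)>0,\qquad U(T)>\frac TnU(n)\quad(0<T<n).
\end{equation}
Then there is a coercive, convex, $C^\infty$, $(L_0,L_1)$-smooth function $F$ on $\RR^n$, with
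\[
\kappa(F)\le\|\gamma\|\log(\lambda^n)/U(n),
\]
and a coordinatewise AdaGrad sequence along which $F\to\infty$.
\end{lem}
\begin{proof}
\emph{The orbit.} For $k\in\ZZ$ let $u_k=(\gamma(k+i))_{i=1}^n$. Define $y_0=0$ and $y_{k+1}-y_k=(d(k+i))_{i=1}^n$. Then $\ip{u_k}{y_k-y_{k-T}}=U(T)$. With $c=U(n)/\log(\lambda^n)$, consider the affine functions
\[
h_k(x)=k\log\lambda+\ip{u_k}{x-y_k}/c.
\]
They satisfy $h_{k+n}=h_k$, and for $0<T<n$,
\begin{equation}\label{eq:gap}
h_k(y_k)-h_{k+T}(y_k)=\frac1c\Big(U(T)-\frac TnU(n)\Big)>0.
\end{equation}
Let $H>0$. Suppose that AdaGrad arrives at $y_0$ with accumulated matrix $\diag(H^2\lambda^{-2}\beta(i-1)^2)_i$, and that the gradient at $y_k$ is $H\lambda^ku_k$ for $k\ge0$. By \eqref{eq:profile} it then visits $y_1,y_2,\dots$ in order.

\emph{Reaching the orbit.} Let $w_i=(H^2\lambda^{-2}\beta(i-1)^2-1)^{1/2}$. Fix $H$ so large that these numbers are positive and
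\begin{equation}\label{eq:H}
\sum_t|\gamma(t)|<\big(\min_iw_i\big)\sum_t\gamma(t).
\end{equation}
Taking $J$ steps with the constant gradient $-w/\sqrt J$ produces the required matrix. Choose $x_0$ so that $x_J=y_0=0$. Then, for $0\le j<J$,
\[
-x_{j,i}=\sum_{l=j+1}^J(l+J/w_i^2)^{-1/2}.
\]
The ratio of this sum to $\sum_{l=j+1}^Jl^{-1/2}$ is at most $1$. It is smallest at $j=0$, because the termwise ratios increase with $l$. At $j=0$ it tends to $(1+w_i^{-2})^{1/2}-w_i^{-1}$ as $J\to\infty$. Fix $J$ so large that all these ratios lie in $[1-1/w_i,1]$ and that $\sum_iw_i/\sqrt J\le Hc(\lambda-1)$. By \eqref{eq:H}, $\ip{u_k}{x_j}<0$ for all $k$ and all $j<J$. Together with \eqref{eq:gap}, this gives $h_k(x_j)<h_k(0)\le0$.

\emph{The function.} We use the standard regularized maximum $M_\rho$. It is the convolution of $(t_1,\dots,t_r)\mapsto\max_it_i$ with a smooth even probability density supported in $[-\rho,\rho]^r$. It is smooth, convex and within $\rho$ of the maximum. Its gradient lies in the unit simplex and its Hessian is bounded. It equals $t_i$ when $t_i$ exceeds all other arguments by $2\rho$.

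Let $h_*(x)=\nu\sqrt{1+\|x\|^2}-K$, with $\nu=\min(\|\gamma\|/c,\,n^{-1/2}\log\lambda)$. Since $|y_{k,i}|\le k$ for $k\ge0$, a large $K$ ensures that $h_*(y_k)\le k\log\lambda-1$ for $k\ge0$, and $h_*(x_j)\le-1$ for $j<J$. Put $h=M_\rho(h_1,\dots,h_n,h_*)$. For small $\rho$, we have $h=h_k$ near $y_k$ for every $k\ge0$, by \eqref{eq:gap}, and $h(x_j)<0$ for $j<J$.

Next let $\ell(x)=Hc-\tau-\ip wx/\sqrt J$. For small $\tau>0$,
\[
\ell(x_j)\ge Hc-\tau\ge Hc\,e^{h(x_j)}+\tau\quad(j<J),
\]
\[
\ell(y_k)\le Hc\big(1+k(\lambda-1)\big)-\tau\le Hc\,e^{h(y_k)}-\tau\quad(k\ge0).
\]
The smooth convex function $F=M_{\tau/3}(\ell,Hc\,e^h)$ therefore has all the prescribed gradients, and $F(y_k)=Hc\lambda^k\to\infty$.

Since $h\ge h_*-\rho$, the function $F$ is coercive and equals $Hc\,e^h$ outside a compact set. This gives $\kappa(F)\le\sup\|\nabla h\|\le\|\gamma\|/c$. The gradient and Hessian of $h$ are bounded. Also $\|\nabla h\|$ is bounded away from zero outside a compact set, because $h$ is convex and coercive. Hence $\|\nabla^2F\|=O(F)=O(\|\nabla F\|)$ at infinity, and $F$ is $(L_0,L_1)$-smooth.
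\end{proof}

\begin{lem}\label{lem:profile}
For every $n\ge3$ there is a profile satisfying \eqref{eq:adm} and $\|\gamma\|\log(\lambda^n)/U(n)\le Cn^{-1}\log^3n$, where $C$ is absolute.
\end{lem}
\begin{proof}
For any $n\ge3$, take $\gamma(0)=n$ and $\gamma(t)=-1$ for $0<t<n$, with $\beta(t)^2=\sum_{s\ge0}\lambda^{-2s}\gamma(t-s)^2$. As $\lambda\to\infty$, $d$ tends to $-\operatorname{sign}\gamma$. Thus $\sum_t\gamma(t)=1$, $\sum_td(t)\to n-2$, and $U(T)\to3T$ for $0<T<n$. So \eqref{eq:adm} holds for large $\lambda$. It now suffices to obtain the stated bound for large $n$, which we do with another profile.

\emph{Construction.} Set
\[
\omega=1+\log n,\quad\mu=64\omega,\quad\Lambda=\mu^2,\quad A=(2\omega)^{-1/2},\quad a=A/\mu,\quad m=\Big\lfloor\frac n{3\log(2\Lambda)}\Big\rfloor.
\]
For large $n$ we have $n>256m$ and $a\sqrt m\ge1$. Define
\[
d(0)=-\sqrt{1-\Lambda^{-2}},\qquad d(-t)=\frac A{\sqrt t},\qquad d(t)=-\frac a{\sqrt t}\qquad(1\le t\le m),
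\]
and let $d=0$ on the other residues modulo $n$. We obtain a profile by setting
\[
\lambda^{-2n}=\prod_t(1-d(t)^2),\qquad\beta(-1)=1,\qquad\beta(t)=\frac{\beta(t-1)}{\lambda\sqrt{1-d(t)^2}},\qquad\gamma=-\beta d.
\]
Both sums $\sum_{t=1}^md(\pm t)^2$ are at most $A^2\omega=1/2$, so both products $\prod_{t=1}^m(1-d(\pm t)^2)$ are at least $1/2$. Hence $\lambda^n\le2\Lambda$ and $\lambda^{m+1}\le e^{2/3}<2$. It follows that
\[
\beta(t)\le2\ \ (-m\le t<0),\qquad\Lambda/2\le\beta(t)\le2\Lambda\ \ (0\le t\le m),\qquad\|\gamma\|\le3\Lambda.
\]
For $0\le r\le m$ let $s_r=\sum_{t=1}^rt^{-1/2}$ and $\sigma_r=\sum_{t=0}^r|d(t)|$. Then
\[
\sqrt r\le s_r\le2\sqrt r,\qquad\sigma_r\ge\max\big(\tfrac12,a\sqrt{r+1}\big),\qquad as_m\le\sigma_m\le2as_m.
\]
Since $\Lambda a=\mu A\ge64A$, we find $\sum_td(t)\in[As_m/2,As_m]$ and $\sum_t\gamma(t)\in[\Lambda as_m/4,4\Lambda as_m]$. Therefore
\begin{equation}\label{eq:Un}
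\Lambda aAm/8\le U(n)\le16\Lambda aAm.
\end{equation}

\emph{The case $1\le T\le2m$.} Here $U(T)$ is the sum of $\gamma(t)d(t')$ over $t,t'\in[-m,m]$ with $0<t-t'\le T$. The terms with $t'<0\le t$ are positive. With $r=\lceil T/2\rceil$, those with $-r\le t'<0\le t<r$ already contribute at least
\[
\frac\Lambda2\,\sigma_{r-1}A\sqrt r\ge\frac{\Lambda A}4\Big(\frac{\sqrt r}2+ar\Big)\ge\Lambda A\Big(\frac{\sqrt T}{12}+\frac{aT}8\Big).
\]
The negative terms have $t'<t<0$, or $0<t'<t$, or $0=t'<t$. For the first two kinds, apply the Cauchy--Schwarz inequality at each value of $t-t'$. The total absolute value of the negative terms is at most
\[
2A^2\omega T+2\Lambda a^2\omega T+4\Lambda a\sqrt T\le\frac{\Lambda A}{16}\big(aT+\sqrt T\big).
\]
Thus $U(T)\ge\Lambda aAT/16>TU(n)/n$, by \eqref{eq:Un} and $n>256m$.

\emph{The case $2m<T<n$.} By periodicity, $U(n)-U(T)$ is the sum of $\gamma(t)d(t')$ over $t,t'\in[-m,m]$ with $0\le t'-t<n-T$. Let $r=\min(n-T-1,m)$. The positive terms have $-r\le t<0\le t'\le r$, and add up to at most $4A\sqrt r\,\sigma_r$. All terms with $0\le t\le t'\le r$ are present, and they add up to at most $-\Lambda\sigma_r^2/4\le-16A\sqrt r\,\sigma_r$. Hence $U(T)\ge U(n)>TU(n)/n$.

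This proves \eqref{eq:adm}. Finally, \eqref{eq:Un} and $aA=1/(128\omega^2)$ give
\[
\frac{\|\gamma\|\log(\lambda^n)}{U(n)}\le\frac{24\log(2\Lambda)}{aAm}=O\Big(\frac{(\log n\,\log\log n)^2}n\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i) and (ii)]
Lemmas \ref{lem:interp} and \ref{lem:profile} give (i). For (ii), fix the example $F$ on $\RR^3$, with constants $(L_0,L_1)$. Let $q=\lfloor n/3\rfloor$, and let $P\colon\RR^n\to\RR^3$ take the averages over three disjoint blocks of $q$ coordinates. Put $\tilde F(x)=qF(Px)$. Each partial derivative of $\tilde F$ in block $i$ equals $\nabla_iF(Px)$. Repeating the coordinates of the divergent sequence therefore gives an AdaGrad sequence for $\tilde F$. Moreover,
\[
\|\nabla^2\tilde F(x)\|\le\|\nabla^2F(Px)\|\le L_0+L_1q^{-1/2}\|\nabla\tilde F(x)\|.\qedhere
\]
\end{proof}

\subsection{On the necessity of a restriction for full matrices}
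\begin{proof}[Proof of Theorem \ref{thm:sharp}(iii)]
It suffices to treat $n=3$, since $F$ may ignore further coordinates. We prescribe the gradients first and construct $F$ afterwards. Let
\[
\xi=\tfrac13(1,2,-2),\quad Q=2\xi\xi^\top-I,\quad u_1=(1,0,0),\quad u_2=(-1,1,0),\quad u_3=(-1,1,\varepsilon),
\]
with $0<\varepsilon<1/2$. Then $Q$ is orthogonal, $Q^2=I$, $Q\xi=\xi$ and $\ip{u_i}\xi>0$. Let $\lambda\ge2$ and $x_0=0$. Divide time into rounds of nine steps. In round $j\ge0$ the successive gradients are
\[
\lambda^{3j+3}Q^ju_1,\qquad\lambda^{3j+2}Q^ju_2,\qquad\text{and then seven times }\ \lambda^{3j+1}Q^ju_3.
\]
We write them as $g_k=\lambda^{r(k)}\nu_{r(k)}$. The vectors $\nu_r$, $r\ge1$, satisfy $\nu_{r+6}=\nu_r$, $\|\nu_r\|\le2$ and $\ip{\nu_r}\xi>0$.

\emph{The steps for large $\lambda$.} We claim that as $\lambda\to\infty$, uniformly in $j$, the vectors $Q^jp_k$ of round $j$ tend to $e_1$, $e_2$, and $e_3/\sqrt l$ for $l=1,\dots,7$, where $(e_i)$ is the standard basis.

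Let $M=\lambda^{-2r(k)}Q^jS_kQ^j$ and $W=(I+M)^{-1}$. The earlier rounds and $S_{-1}$ contribute $O(\lambda^{-2})$ to $M$, uniformly in $j$. Up to this error, $M$ equals, respectively,
\[
u_1u_1^\top,\qquad\lambda^2u_1u_1^\top+u_2u_2^\top,\qquad\lambda^4u_1u_1^\top+\lambda^2u_2u_2^\top+l\,u_3u_3^\top.
\]
By block inversion, the corresponding limits of $W$ are
\[
\diag(\tfrac12,1,1),\qquad\diag(0,\tfrac12,1),\qquad\diag\big(0,0,(1+l\varepsilon^2)^{-1}\big).
\]
The vector $p=Q^jp_k=M^{-1/2}u_i$ satisfies $\|p\|\le1$ and $(I-W)^{1/2}p=W^{1/2}u_i$. In the limit these two conditions have the claimed vector as their only solution. The claim follows by compactness.

\emph{Separation.} Let $(\bar x_k)$ be the path with the limiting steps. Move the start of round $j$ to the origin and apply $Q^j$. With $t_l=\sum_{i=1}^li^{-1/2}$, the points of this round become
\[
0,\qquad(-1,0,0),\qquad(-1,-1,-t_l)\quad(0\le l\le6).
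\]
The form $\ip{u_1}\cdot$ takes the values $0,-1,-1$ on these three groups, and $\ip{u_2}\cdot$ takes the values $0,1,0$. The next round starts at $\Delta=(-1,-1,-t_7)$. As $t_7>4$, we have $D=\ip\Delta\xi=(2t_7-3)/3>3/2$, and every point $y$ of the round satisfies $\ip y\xi<D$.

The points of rounds $j-1$ and $j-2$ are, respectively,
\[
Q(y-\Delta)=\Delta-y-2(D-\ip y\xi)\xi\qquad\text{and}\qquad y-2D\xi.
\]
Both forms $\ip{u_1}\cdot$ and $\ip{u_2}\cdot$ are nonpositive at $\Delta-y$, at most $1$ at $y$, and equal to $1/3$ at $\xi$. So both are negative on these two rounds. Fix $\varepsilon$ so small that $\ip{u_3}{y-y'}>0$ for $y$ in the third group and $y'$ in these two rounds.

We have shown that $\ip{\nu_{r(k)}}{\bar x_k-\bar x_{k'}}>0$ whenever $r(k')<r(k)$ and $k'$ lies in the round of $k$ or in one of the two preceding rounds. These products take finitely many values. Moving $k'$ back by two more rounds adds $2D\ip{\nu_{r(k)}}\xi>0$. Hence, for some $c>0$, the product is at least $4c|k-k'|$ whenever $r(k')<r(k)$. By uniform convergence of the steps, for all large $\lambda$,
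\begin{equation}\label{eq:sep}
\ip{\nu_{r(k)}}{x_k-x_{k'}}\ge2c\qquad\text{whenever }r(k')<r(k).
\end{equation}

\emph{The function.} Let $X_r=\{x_k:r(k)=r\}$, and set
\[
c_r=\min_{x\in X_r}\ip{\nu_r}x-c,\qquad\ell_r(x)=\lambda^r(\ip{\nu_r}x-c_r),\qquad\Phi=\max\Big(0,\sup_{r\ge1}\ell_r\Big).
\]
We use \eqref{eq:sep} and the fact that steps have length at most $1$. For a constant $C_0$ independent of $\lambda$, they give $2c\le c_{r+6}-c_r\le C_0$, and on $X_r$,
\[
\ell_r\ge c\lambda^r,\qquad\ell_{r'}\le-c\lambda^{r'}\ \ (r'>r),\qquad\ell_{r'}\le C_0(r-r')\lambda^{r'}\le C_0\lambda^{r-1}\ \ (r'<r).
\]
In particular $c_r\to\infty$, so $\Phi$ is locally a maximum of finitely many affine functions. Fix $\lambda$ large. Then $\Phi=\ell_r$ within distance $c/4$ of $X_r$, for every $r$.

Let $F$ be the convolution of $\Phi$ with a smooth even probability density supported in the ball of radius $c/8$. It is smooth, convex and nonnegative. It vanishes at $-t\xi$ for large $t$, so it attains its minimum. Also $\nabla F(x_k)=g_k$ and $F(x_k)\ge c\lambda^{r(k)}\to\infty$.

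It remains to check $(L_0,L_1)$-smoothness. Suppose that $\Phi(x)=\ell_r(x)$. The inequality $\ell_r(x)\ge\ell_{r+6}(x)$ gives $\Phi(x)\le2C_0\lambda^r$. If $r>6$, the inequality $\ell_r(x)\ge\ell_{r-6}(x)$ gives $\Phi(x)\ge2c\lambda^{r-6}$. So there is $C_1$ such that, almost everywhere,
\[
\|\nabla\Phi\|\le C_1(1+\Phi),\qquad\Phi\le C_1\ip{\nabla\Phi}\xi.
\]
By the first bound, $\log(1+\Phi)$ is Lipschitz. The values of $1+\Phi$ on any ball of radius $c/8$ are thus comparable, and $\|\nabla^2F\|\le C_2(1+F)$ for some $C_2$. Convolving the second bound gives $F\le C_1\|\nabla F\|$. Hence $\|\nabla^2F\|\le C_2+C_1C_2\|\nabla F\|$.
\end{proof}

\end{document}
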